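\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\MSE}{MSE}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]

\title{Model-Based Value Expansion Error\\ from One Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based value expansion estimates a value by running a learned model for $H$ steps and then consulting a critic. Feinberg et al.\ (2018) bound its mean-squared error through three rounds of Cauchy--Schwarz, with a side assumption to absorb the cross terms. We give a proof consisting of one identity and one triangle inequality in $L^2$. It needs no side assumption, and its bound is attained, so it implies every valid bound in the same parameters. In particular it gives the original inequality, with constants that are linear in the Lipschitz constants and independent of $H$. At least one of these constants depends on the model error, and we show that the inequality is false without such a dependence.
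\end{abstract}

\section{Introduction}

A learned dynamics model is usually reliable for only a few steps. A learned critic covers the whole future, but with an error of its own. Model-based value expansion (MVE), introduced by \citet{mve}, uses the model for $H$ steps and the critic afterwards, so that the critic's error is discounted by $\gamma^H$. The main theorem of that paper says that this gain survives a small model error $\epsilon$.

The original proof works with squared errors throughout. Each time it splits an error in two, a cross term appears, and most of the argument is spent on those terms. We observe that \emph{no cross term appears if one bounds the root-mean-squared error and squares only at the end}. The MVE error is a sum of $H+1$ random variables, and the hypotheses bound the $L^2$ norm of each.

The original statement needs one clarification. It requires its two constants to be independent of $H$, and does not say whether they may depend on $\epsilon$. We prove it with that dependence allowed, and give a counterexample to the reading that forbids it. Our contributions are:
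\begin{itemize}
\item A short proof of the MVE error theorem, with explicit constants and one hypothesis fewer (Sec.~\ref{sec:error}).
\item A one-dimensional example showing that the proof gives the exact worst-case error (Sec.~\ref{sec:tight}).
\item A proof that the constants in the original form of the bound must depend on $\epsilon$ (Sec.~\ref{sec:const}).
\end{itemize}

\section{Background}

We use the setting of \citet{mve}. States lie in a subset $\mcS$ of a normed space and actions in a set $\mcA$. We are given true and learned dynamics $f,\hat f:\mcS\times\mcA\to\mcS$, a bounded reward $r$, a policy $\pi:\mcS\to\mcA$ and a critic $\hat V:\mcS\to\mathbb{R}$, all measurable. Write $f^\pi(s)=f(s,\pi(s))$, and likewise $\hat f^\pi$ and $r^\pi$. From a common start $s_0=\hat s_0\sim\nu$, the true and imagined trajectories are
\[
s_{t+1}=f^\pi(s_t),\qquad \hat s_{t+1}=\hat f^\pi(\hat s_t).
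\]
Thus $\hat s_H$ has law $(\hat f^\pi)^H\nu$. The value function is $V^\pi(s_0)=\sum_{t\ge0}\gamma^t r^\pi(s_t)$, where $0<\gamma\le1$. If $\gamma=1$ we assume that the series converges.

For a real random variable $X$, put $\norm{X}_{L^2}=(\E X^2)^{1/2}$. The only outside fact we use is Minkowski's inequality, $\norm{\sum_i X_i}_{L^2}\le\sum_i\norm{X_i}_{L^2}$ for finite sums. The error of an estimate $V$ under a state distribution $\beta$ is $\MSE_\beta(V)=\E_{S\sim\beta}[(V(S)-V^\pi(S))^2]$.

\section{Model-Based Value Expansion}

\begin{dfn}[\textbf{$H$-Step Expansion}; \citealp{mve}]
For $H\ge1$, the MVE estimate is
\[
\hat V_H(s_0)=\sum_{t=0}^{H-1}\gamma^t r^\pi(\hat s_t)+\gamma^H\hat V(\hat s_H).
\]
\end{dfn}

We abbreviate the critic's error on imagined states by
\[
\delta=\norm{\hat V(\hat s_H)-V^\pi(\hat s_H)}_{L^2},
\qquad\text{so that}\qquad
\delta^2=\MSE_{(\hat f^\pi)^H\nu}(\hat V).
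\]
We take $\delta$ finite, since otherwise there is nothing to bound. The hypotheses of Theorem~3.1 of \citet{mve}, with the Lipschitz constants as defined in their Appendix~C, are
\begin{equation}\label{eq:hyp}
r^\pi\text{ is $L_r$-Lipschitz},\qquad
V^\pi\text{ is $L_V$-Lipschitz},\qquad
\max_{1\le t\le H}\E\norm{\hat s_t-s_t}^2\le\epsilon^2,
\end{equation}
together with the side assumption $\delta\ge\epsilon$. Their conclusion is
\begin{equation}\label{eq:orig}
\MSE_\nu(\hat V_H)\le c_1^2\epsilon^2+(1+c_2\epsilon)\gamma^{2H}\delta^2,
\end{equation}
with $c_1,c_2$ of at most linear growth in $L_r,L_V$ and, when $\gamma<1$, free of $H$. They also assert a counterpart for $\delta<\epsilon$.

\subsection{Value Estimation Error}\label{sec:error}

MVE makes three kinds of mistake. It collects each reward at a slightly wrong state, which costs $\gamma^tL_r\epsilon$ at time $t\ge1$. It stops at a slightly wrong state, which costs $\gamma^HL_V\epsilon$. Finally it misjudges the value of that state, which costs $\gamma^H\delta$. The theorem says that these costs add.

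\begin{thm}[\textbf{MVE Error}]\label{thm:main}
Under Eq.~\eqref{eq:hyp},
\begin{equation}\label{eq:main}
\sqrt{\MSE_\nu(\hat V_H)}\le K_H\epsilon+\gamma^H\delta,
\qquad
K_H=L_r\sum_{t=1}^{H-1}\gamma^t+\gamma^HL_V.
\end{equation}
Let $K=L_r/(1-\gamma)+L_V$ if $\gamma<1$, and $K=K_H$ if $\gamma=1$. Then for every $\lambda>0$,
\begin{equation}\label{eq:squared}
\MSE_\nu(\hat V_H)\le(1+\lambda^{-1})K^2\epsilon^2+(1+\lambda)\gamma^{2H}\delta^2.
\end{equation}
In particular, if $\epsilon>0$, Eq.~\eqref{eq:orig} holds with any $c_2>0$ and $c_1=K\sqrt{1+1/(c_2\epsilon)}$. If $\epsilon=0$, it holds with any constants.
\end{thm}

\textit{Proof}. Given in Appendix~\ref{app:main}.

\medskip
For example, $(c_1,c_2)=(\sqrt2K,\,1/\epsilon)$ and $(c_1,c_2)=(K\sqrt{1+1/\epsilon},\,1)$ both have the required linear growth, and both are free of $H$ when $\gamma<1$. No comparison between $\delta$ and $\epsilon$ is made, so the case $\delta<\epsilon$ is included.

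\subsection{Consequences}

Three further forms of the bound have constants free of $\epsilon$. Each is immediate from Eq.~\eqref{eq:main} if $K\epsilon=0$, so suppose $K\epsilon>0$. Choosing $\lambda=K$ and $\lambda=K\epsilon$ gives, respectively,
\begin{align}
\MSE_\nu(\hat V_H)&\le(K^2+K)\epsilon^2+(1+K)\gamma^{2H}\delta^2,\label{eq:formA}\\
\MSE_\nu(\hat V_H)&\le K^2\epsilon^2+K\epsilon+(1+K\epsilon)\gamma^{2H}\delta^2.\label{eq:formB}
\end{align}
Third, if $\gamma^H\delta\ge\eta$ for a fixed $\eta>0$, then squaring Eq.~\eqref{eq:main} and using $\gamma^H\delta\le\gamma^{2H}\delta^2/\eta$ gives Eq.~\eqref{eq:orig} with $c_1=K$ and $c_2=2K/\eta$.

\citet{mve} use their theorem to argue that a sufficiently accurate model improves the critic, provided the critic is no worse on imagined states than on $\nu$. We recover this with an explicit threshold. Let $\gamma<1$, $L=\max(L_r,L_V)$ and $\delta\le\delta_0$, where $\delta_0=\MSE_\nu(\hat V)^{1/2}<\infty$. Since $K_H\le \gamma L(1-\gamma^H)/(1-\gamma)$, the condition
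\[
\gamma L\epsilon<(1-\gamma)\delta_0
\]
makes the right side of Eq.~\eqref{eq:main} smaller than $(1-\gamma^H)\delta_0+\gamma^H\delta_0=\delta_0$. Hence $\MSE_\nu(\hat V_H)<\MSE_\nu(\hat V)$.

\section{Results on Sharpness}

The proof of Theorem~\ref{thm:main} does not rely on this section. Here we answer two questions about its strength:
\begin{itemize}
\item Could a longer argument obtain a better bound from the same hypotheses?
\item Could Eq.~\eqref{eq:orig} hold with constants free of both $H$ and $\epsilon$?
\end{itemize}
One example shows that both answers are no. Throughout, fix $0<\gamma<1$ and $L_r,L_V>0$.

\subsection{Worst-Case Error}\label{sec:tight}

\begin{thm}[\textbf{Attainment}]\label{thm:tight}
For all $H\ge1$ and $\epsilon,\delta\ge0$, there is an instance on a compact interval that satisfies Eq.~\eqref{eq:hyp}, has critic error $\delta$, and gives equality in Eq.~\eqref{eq:main}.
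\end{thm}

\textit{Proof}. Given in Appendix~\ref{app:tight}.

\medskip
So every valid upper bound on $\MSE_\nu(\hat V_H)$ in terms of $\gamma,H,L_r,L_V,\epsilon,\delta$ is at least $(K_H\epsilon+\gamma^H\delta)^2$. This applies equally to bounds claimed only for $\delta\ge\epsilon$. Whichever functions of these parameters are used for $c_1,c_2$, if Eq.~\eqref{eq:orig} is true with them, it follows from Eq.~\eqref{eq:main}.

\subsection{Dependence of the Constants on Model Error}\label{sec:const}

\begin{thm}[\textbf{No Uniform Constants}]\label{thm:const}
For any fixed $c_1,c_2\ge0$, Eq.~\eqref{eq:orig} fails in some instance satisfying Eq.~\eqref{eq:hyp} and $0<\epsilon\le\delta\le1$. This can be arranged either (a) at any prescribed $H$, or (b) with $\delta=1$ and with the environment, policy, critic and $\nu$ all chosen before $c_1,c_2$.
\end{thm}

\textit{Proof}. Given in Appendix~\ref{app:const}.

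\medskip
The obstruction is the term $2K_H\epsilon\gamma^H\delta$ in the worst-case error. When $\gamma^H\delta=\sqrt\epsilon$ it has order $\epsilon^{3/2}$, whereas Eq.~\eqref{eq:orig} with fixed constants leaves room only for order $\epsilon^2$. The original proof does not reach the uniform statement either. It spends the factor $\epsilon$ when absorbing the cross term, and arrives at a multiplier $1+c_1'$ with no $\epsilon$, as in Eq.~\eqref{eq:formA}. It also mentions a variant with an extra $O(\epsilon)$ term, which Eq.~\eqref{eq:formB} supplies.

\section{Related Work}

Earlier analyses fall into three groups: (1) the original MVE analysis, (2) bounds on value error in terms of model error, and (3) bounds for lookahead with an inexact terminal value.

(1) The closest work is Appendix~C of \citet{mve}, which is the only earlier argument for this theorem that we know. It expands a square and applies Cauchy--Schwarz three times: to separate the rewards from the tail, to bound a double sum over pairs of reward errors, and to separate the critic's error from the error in the final state. It uses the side assumption to absorb cross terms. The three kinds of error in our proof all appear there, at different stages, and that decomposition is theirs. Our change is to write it once and take its norm. This removes the three expansions, the double sum and the side assumption.

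(2) Comparing returns under two models goes back at least to the simulation lemma of \citet{kearns}. \citet{asadi} prove a version for Lipschitz dynamics and show that it is tight for linear systems. Our piecewise linear example is in the same spirit. \citet{luo} and \citet{xiao} use telescoping sums, the latter specifically for MVE. Those two bounds use one-step model errors and Lipschitz constants of values computed in the learned model, which Eq.~\eqref{eq:hyp} does not provide.

(3) \citet{polo} and \citet{mpq} bound the loss of an $H$-step lookahead policy, with the terminal value error discounted by $\gamma^H$. They measure that error in the supremum norm. Splitting an error by the triangle inequality is routine in this literature, and we claim no novelty for the device. For instance, \citet{lu} use Minkowski's inequality to combine a terminal error with local residuals, in a different multi-step problem.

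\section{Conclusion}

The MVE error theorem follows from one application of the triangle inequality in $L^2$. The resulting bound $K_H\epsilon+\gamma^H\delta$ is the exact worst-case root-mean-squared error. It gives the original inequality for every choice of constants with which that inequality is valid. It also confirms the practical conclusion of \citet{mve}: an accurate model improves a critic that remains accurate on imagined states.

\appendix

\section{MVE Error Theorem}\label{app:main}

\textbf{Theorem}. Under Eq.~\eqref{eq:hyp}, $\MSE_\nu(\hat V_H)^{1/2}\le K_H\epsilon+\gamma^H\delta$. Consequently Eqs.~\eqref{eq:squared} and~\eqref{eq:orig} hold with the constants given in Theorem~\ref{thm:main}.

\begin{proof}
Since $V^\pi(s_0)=\sum_{t=0}^{H-1}\gamma^tr^\pi(s_t)+\gamma^HV^\pi(s_H)$ and $\hat s_0=s_0$,
\begin{align*}
\hat V_H(s_0)-V^\pi(s_0)
={}&\sum_{t=1}^{H-1}\gamma^t\big[r^\pi(\hat s_t)-r^\pi(s_t)\big]\\
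&+\gamma^H\big[V^\pi(\hat s_H)-V^\pi(s_H)\big]
+\gamma^H\big[\hat V(\hat s_H)-V^\pi(\hat s_H)\big].
\end{align*}
By Eq.~\eqref{eq:hyp} and the definition of $\delta$, the three brackets have $L^2$ norms at most $L_r\epsilon$, $L_V\epsilon$ and $\delta$. Minkowski's inequality gives Eq.~\eqref{eq:main}.

For Eq.~\eqref{eq:squared}, square and use $K_H\le K$ and $2xy\le x^2/\lambda+\lambda y^2$. For Eq.~\eqref{eq:orig}, take $\lambda=c_2\epsilon$ if $\epsilon>0$, and square Eq.~\eqref{eq:main} if $\epsilon=0$.
\end{proof}

\section{Attainment Theorem}\label{app:tight}

\textbf{Theorem}. Let $0<\gamma<1$, $L_r,L_V>0$, $H\ge1$ and $\epsilon,\delta\ge0$. Some instance on a compact interval satisfies Eq.~\eqref{eq:hyp}, has critic error $\delta$, and has $\MSE_\nu(\hat V_H)=(K_H\epsilon+\gamma^H\delta)^2$.

\begin{proof}
Choose $k>0$ so large that $\mu=(L_V-L_r)/(\gamma k)$ satisfies $|\mu|\le\min(L_r,L_V)$. Put $R=\max(1,\epsilon)$ and $\mcS=[-kR,R]$. Take any action space and policy, and define
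\[
f(s,a)=\begin{cases}s,&s\le0,\\-ks,&s>0,\end{cases}
\qquad
r(s,a)=\begin{cases}-(1-\gamma)\mu s,&s\le0,\\L_rs,&s>0.\end{cases}
\]
A state $s\le0$ never moves, so $V^\pi(s)=-\mu s$. For $s>0$ we get $V^\pi(s)=L_rs+\gamma\mu ks=L_Vs$. Both $r^\pi$ and $V^\pi$ are therefore bounded, continuous and piecewise linear, with slopes of magnitude at most $L_r$ and $L_V$ respectively.

Let $\nu$ be the point mass at $0$, let $\hat f\equiv\epsilon$, and let $\hat V=V^\pi+\delta$. Then $s_t=0$ and $\hat s_t=\epsilon$ for all $t\ge1$, so Eq.~\eqref{eq:hyp} holds and the critic error is $\delta$. Finally,
\[
\hat V_H(0)-V^\pi(0)=\sum_{t=1}^{H-1}\gamma^tL_r\epsilon+\gamma^H(L_V\epsilon+\delta)=K_H\epsilon+\gamma^H\delta.\qedhere
\]
\end{proof}

\section{No Uniform Constants Theorem}\label{app:const}

\textbf{Theorem}. Let $0<\gamma<1$, $L_r,L_V>0$ and $c_1,c_2\ge0$. Then Eq.~\eqref{eq:orig} fails in some instance satisfying Eq.~\eqref{eq:hyp} and $0<\epsilon\le\delta\le1$, under either restriction (a) or (b) of Theorem~\ref{thm:const}.

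\begin{proof}
Let $0<\delta\le1$, and put $u=\gamma^H\delta$ and $\epsilon=u^2$, so that $0<\epsilon\le\delta$. Use the instance of Appendix~\ref{app:tight}. As $R=1$, its environment, policy and $\nu$ do not depend on $H$ or $\delta$, and its critic does not depend on $H$. For this instance, Eq.~\eqref{eq:orig} reads
\[
(K_Hu^2+u)^2\le c_1^2u^4+(1+c_2u^2)u^2,
\]
which forces $2K_H\le(c_1^2+c_2)u$. Since $K_H\ge\gamma\min(L_r,L_V)$ for every $H\ge1$, we would need
\[
2\gamma\min(L_r,L_V)\le(c_1^2+c_2)\gamma^H\delta.
\]
This fails for fixed $H$ once $\delta$ is small, which gives (a). It fails for $\delta=1$ once $H$ is large, which gives (b).
\end{proof}

\end{document}
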